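# Consensus with Misbehaving Agents: A Parameter Counting Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pasqualetti, Bicchi, and Bullo showed that, for generic weights, a $k$-connected linear consensus network can identify $\lfloor (k-1)/2\rfloor$ malicious agents or $k-1$ faulty agents. We give a short, self-contained proof for directed networks in which every agent also weights its own state. The proof counts parameters: a consensus matrix that admits an invisible mode is described by fewer numbers than it has free weights. It uses no disjoint paths, structured systems theory, or Perron–Frobenius scaling. We also show by example that the self-weights cannot be dropped from the statement. Without them, the same count proves that every set of exactly $k-1$ agents has an identifiable input, and that the input of at most $\lfloor (k-1)/2\rfloor$ agents is determined after a finite transient.

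## I. Introduction

In a linear consensus network, each agent repeatedly replaces its state with a weighted average of its own state and those of its neighbors. A misbehaving agent adds an unknown input to this average. The other agents see only their neighbors, and would like to find out who misbehaves. Malicious agents choose their inputs so as to prevent this, while faulty agents do not.

Limits on agreement among unreliable processors go back to Lamport, Shostak, and Pease [1], and the role of connectivity to Dolev [2]. For linear iterations with unconstrained weights, Sundaram and Hadjicostis [3], [4] showed that connectivity $2f+1$ is necessary, and generically sufficient, to overcome $f$ malicious agents. Pasqualetti, Bicchi, and Bullo [5, Theorem VI.2] obtained this for consensus weights, and added that connectivity $f+1$ suffices for faulty agents. Their theorem is the subject of this paper.

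The proof in [5] has three layers. The first is van der Woude's theory of the generic rank and invariant zeros of a structured system [6]. The second is a lemma of [3] that excludes invariant zeros for generic unconstrained weights. Since stochastic matrices form a null set among these, a third step transfers the result by Perron–Frobenius scaling. The survey [7] also treats the connectivity condition through structured systems.

We replace the three layers with one count, Lemma V.1. Suppose that a mode $x$ has at least $k$ zero entries and $m$ distinct nonzero values. Connectivity provides $m+k$ rows of the mode equation that can each be solved for one weight. The mode and its frequency carry only $m$ parameters, and each misbehaving agent adds one. With fewer than $k$ such agents, the weights must therefore satisfy a polynomial equation. The same count at a fixed frequency handles faulty agents.

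Several ingredients are known. Counting parameters on an incidence variety is a standard method of algebraic geometry; see [8] for incidence varieties of eigenvectors. The fixed-frequency statement is closely related to the general position theorems for rubber band embeddings of Linial, Lovász, and Wigderson [9] and Cheriyan and Reif [10]. The passage from trajectories to modes is a form of the classical test for strong observability [11]. The model, the comparison of two executions through their difference, and the vertex cut attacks come from [3]–[5]. Our contribution is the count by level sets, which works directly with stochastic weights. We are not aware of an earlier use of it for this problem.

Section II records two elementary facts, and Section III describes the model. Section IV defines identification and recalls its limits. Section V proves the main theorem. Section VI, on which that proof does not depend, treats missing self-loops. Section VII concludes.

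## II. Notation and preliminary concepts

Let $G$ be a directed graph with vertex set $V=\{1,\dots,n\}$ and edge set $E$. The neighbor set of $i$ is $N_i=\{l:(l,i)\in E\}$. It contains $i$ when $i$ has a self-loop. For $k\ge1$, the graph is *$k$-connected* if $n>k$ and it remains strongly connected after the removal of any set of fewer than $k$ vertices. In particular, $|N_i|\ge k$ for every $i$.

A vector is *supported on* $K\subseteq V$ if its entries outside $K$ vanish. The real vectors supported on $K$ form the subspace $\mathbb R^K$, and $e_i$ is the $i$-th canonical vector.

**Lemma II.1 (Entering a set).** *If $G$ is $k$-connected and $Z\subsetneq V$, then at least $\min\{k,|Z|\}$ vertices of $Z$ have a neighbor outside $Z$.*

*Proof.* Otherwise, removing those vertices deletes fewer than $k$ vertices and leaves a vertex of $Z$ that cannot be reached from $V\setminus Z$. ∎

The second fact is the textbook bound on transcendence degree.

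**Lemma II.2 (Too few parameters).** *Let $\varphi_1,\dots,\varphi_d$ be rational functions with real coefficients in $q<d$ variables. There is a nonzero real polynomial $p$ such that $p(\varphi_1,\dots,\varphi_d)=0$ at every point of $\mathbb C^q$ where the denominators are nonzero.*

*Proof.* Write $\varphi_i=g_i/g_0$ with polynomials of degree at most $\delta$. The $(D+1)^d$ polynomials $g_0^{dD}\varphi_1^{\alpha_1}\cdots\varphi_d^{\alpha_d}$, $0\le\alpha_i\le D$, lie in a space of dimension at most $(\delta dD+1)^q$. For large $D$ they are linearly dependent. ∎

## III. Linear consensus with misbehaving agents

Let $G$ be strongly connected. A *consensus matrix* on $G$ is a matrix $A=[a_{il}]$ whose rows sum to one, with $a_{il}>0$ for $l\in N_i$ and $a_{il}=0$ otherwise. It is primitive as soon as $G$ has a self-loop.

Omitting one weight from each row identifies the consensus matrices with an open subset of $\mathbb R^d$, where $d=|E|-n$. When every vertex has a self-loop, we omit the diagonal weights. A property is *generic* if it holds outside the zero set of a nonzero polynomial in the $d$ free weights. It then holds on an open dense set of consensus matrices of full measure.

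Under an input $u:\{0,1,\dots\}\to\mathbb R^n$, the state and the observations of agent $j$ are
$$
x(t+1)=Ax(t)+u(t),\qquad y_j(t)=\big(x_l(t)\big)_{l\in N_j}. \tag{1}
$$
The observer knows $A$, but neither $x(0)$ nor $u$.

**Definition 1 (Misbehaving set).** The misbehaving set of an input $u$ is $K(u)=\{i: u_i(t)\neq0\text{ for some }t\}$.

## IV. Detection and identification, and their limits

**Definition 2 (Indistinguishable inputs).** Two inputs are *indistinguishable at $j$* if, from suitable initial states, they produce the same sequence $y_j$. They are *indistinguishable* if this holds for some $j\in V$.

By linearity, $u$ and $u'$ are indistinguishable at $j$ exactly when some trajectory with input $u-u'$ vanishes on $N_j$ at all times.

**Definition 3 (Detectable and identifiable inputs).** A nonzero input is *undetectable* if it is indistinguishable from the zero input, and *detectable* otherwise. An input $u$ with $|K(u)|\le f$ is *$f$-identifiable* if $K(u')=K(u)$ for every $u'$ that is indistinguishable from $u$ and has $|K(u')|\le f$.

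These are the notions of [5], with the sets of at most $f$ agents as candidates. There, agents are called *faulty* if their input is identifiable and *malicious* otherwise. For completeness we recall the bounds of [5, Theorems IV.2, IV.4, IV.5], with essentially their original proof.

**Theorem IV.1 (Resilience bounds).** *Let $G$ be $k$-connected and have a vertex cut of size $k$. For every consensus matrix on $G$:*

1. *some set of $k$ agents has an undetectable input;*
2. *for $f=\lfloor (k-1)/2\rfloor+1$, some set of $f$ agents has an input that is not $f$-identifiable;*
3. *for some set $K$ of $k$ agents, no input with $K(u)=K$ is $k$-identifiable.*

*Proof.* Partition $V$ into the cut $S$ and nonempty sets $U,W$ with no edge from $U$ to $W$, and let $j\in W$. Take an initial state and an input $v$, both supported on $U$. Add the input $g$ supported on $S$ with $g_i(t)=-(Ax(t))_i$ for $i\in S$. The state then remains supported on $U$, so $y_j\equiv0$.

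First let $v=0$, and let $x(0)$ be the indicator vector of $U$. By Lemma II.1 applied to $S\cup W$, every vertex of $S$ has a neighbor in $U$. Hence $K(g)=S$, which proves 1). Write $g=g'+g''$, where $K(g')$ and $K(g'')$ partition $S$ into sets of sizes $f$ and $k-f\le f$. Then $g'$ and $-g''$ are indistinguishable, which proves 2).

For 3), let $K$ be a $k$-element subset of $U\cup S$ that meets $U$. Given $u$ with $K(u)=K$, let $v$ be its part on $U$, and construct $g$ as above. Then $u$ is indistinguishable from $u-v-g$, which is supported on $S$. ∎

## V. Generic detection and identification

Throughout this section, $G$ is $k$-connected and has a self-loop at every vertex.

**Lemma V.1 (Parameter count).** *A generic consensus matrix $A$ on $G$ has the following property. For every $z\in\mathbb C$ and every nonzero $x\in\mathbb C^n$ with at least $k$ zero entries, the vector $(zI-A)x$ has at least $k$ nonzero entries. If $z=1$, it has at least $k+1$.*

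*Proof.* Let $(A,z,x)$ violate the property, and scale $x$ so that one entry equals $1$. Let $m$ be the number of distinct nonzero values among the entries of $x$. Let $s$ be the number of nonzero entries of $r=(zI-A)x$. Since the rows of $A$ sum to one,
$$
\sum_{l\in N_i\setminus\{i\}}a_{il}\,(x_l-x_i)=(z-1)x_i-r_i,\qquad i\in V. \tag{2}
$$

Apply Lemma II.1 to the level sets of $x$. It gives $m+k$ distinct vertices $i$ that have a neighbor $l$ with $x_l\ne x_i$: one in each nonzero level set, and $k$ in the zero set. For each of them, solve (2) for one such weight $a_{il}$. Different rows involve different weights. So the $d$ free weights are the value of a rational map whose arguments are

- the $d-m-k$ remaining free weights,
- the $m-1$ values of $x$ other than $0$ and $1$,
- the $s$ nonzero entries of $r$, and
- the number $z$.

There are $d-k+s$ arguments. If $s<k$, this is less than $d$. If $s=k$ and $z=1$, we treat $z$ as a constant, and again there are fewer than $d$. By Lemma II.2, the weights are a root of a nonzero polynomial that depends only on the map.

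Only finitely many maps occur. Indeed, the map is determined by the partition of $V$ into level sets (with those of $0$ and $1$ marked), the chosen edges, the support of $r$, and whether $z$ is held constant. The product of the corresponding polynomials is nonzero and vanishes at every $A$ that violates the property. ∎

We next pass from modes to trajectories.

**Lemma V.2 (No zero dynamics).** *Let $A$ have the property in Lemma V.1, and let $K,J\subseteq V$ satisfy $|K|<k\le|J|$. Suppose that $x(0),\dots,x(n-1)$ vanish on $J$, and that $x(t+1)-Ax(t)$ is supported on $K$ for $0\le t\le n-2$. Then $x(0)=0$.*

*Proof.* Suppose $x(0)\ne0$. The $n$ vectors lie in a proper subspace. So there is a least $\tau$, with $1\le\tau\le n-1$, such that $x(\tau)$ belongs to the complex span $X$ of $x(0),\dots,x(\tau-1)$. These $\tau$ vectors are a basis of $X$. Define a linear map $F:X\to X$ by $Fx(t)=x(t+1)$ for $t<\tau$.

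Every $v\in X$ vanishes on $J$, and $Fv-Av$ is supported on $K$. An eigenvector of $F$ therefore contradicts Lemma V.1. ∎

The main theorem follows.

**Theorem V.1 (Generic identification).** *Let $G$ be $k$-connected, with a self-loop at every vertex. For a generic consensus matrix on $G$:*

1. *every nonzero input with $|K(u)|\le k-1$ is detectable;*
2. *if $f\le\lfloor (k-1)/2\rfloor$, then every input with $|K(u)|\le f$ is $f$-identifiable;*
3. *every nonempty set $K$ of at most $k-1$ agents has $(k-1)$-identifiable inputs. In fact, an input with $K(u)=K$ is $(k-1)$-identifiable whenever $(u(0),\dots,u(n-1))$ avoids a certain finite union of proper subspaces of $(\mathbb R^K)^n$.*

*Proof.* Let $A$ have the property in Lemma V.1. We first note that
$$
u,u'\text{ indistinguishable and }|K(u)\cup K(u')|<k\quad\Longrightarrow\quad u=u'. \tag{3}
$$
Indeed, some trajectory with input $u-u'$ vanishes on some $N_j$. Lemma V.2, applied from each starting time, shows that this trajectory is zero. Hence its input is zero. Statements 1) and 2) follow from (3).

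For 3), fix an observer $j$ and a set $K'$ with $|K'|\le k-1$ and $K\not\subseteq K'$. Consider the inputs supported on $K$ that are indistinguishable at $j$ from some input supported on $K'$. Their first $n$ samples form a subspace $L(K',j)$ of $(\mathbb R^K)^n$. We claim that it does not contain $(e_i,\dots,e_i)$ for $i\in K\setminus K'$.

Otherwise, there is a trajectory that vanishes on $N_j$ and satisfies
$$
x(t+1)-Ax(t)\in e_i+\mathbb R^{K'},\qquad 0\le t\le n-1. \tag{4}
$$
The increments $w(t)=x(t+1)-x(t)$ satisfy the hypotheses of Lemma V.2 for the sets $K'$ and $N_j$. Hence $x(1)=x(0)$. By (4), the vector $(I-A)x(0)$ is then nonzero and has at most $k$ nonzero entries. Since $x(0)$ is nonzero and vanishes on $N_j$, this contradicts Lemma V.1 with $z=1$.

Thus the finitely many subspaces $L(K',j)$ are proper. Let $K(u)=K$, and let the first $n$ samples of $u$ avoid all of them. If $u'$ is indistinguishable from $u$ and $|K(u')|\le k-1$, then $K\subseteq K(u')$. By (3), $u'=u$. ∎

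By Theorem IV.1, none of the three bounds can be raised when $G$ has a vertex cut of size $k$.

**Remark 1 (Arbitrary observers).** The proof uses only the size of $N_j$. Theorem V.1 therefore holds, with the same exceptional weights, for an observer that reads any fixed set of at least $k$ states.

## VI. Networks with missing self-loops

Self-weights are part of the update rule in [3], [4] and in the introduction of [5]. The formal model of [5] also admits graphs without them. In that generality, statements 1) and 2) of Theorem V.1 are false.

**Example (A hidden pulse).** Join each of the vertices $1,2,3$ to each of $4,5,6,7$ in both directions, and place self-loops only at $1,2,3,4$. This graph is $3$-connected. Generically, the block of $A$ with rows $1,2,3$ and columns $5,6,7$ is invertible, and the other entries of these columns are zero. So for each $i\in\{1,2,3\}$ there is a state $x(0)$ supported on $\{5,6,7\}$ with $Ax(0)=-e_i$. The input that equals $e_i$ at time $0$ and vanishes afterwards gives $x(1)=0$ and $y_4\equiv0$. These three single-agent inputs are undetectable and mutually indistinguishable.

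The failure is confined to an initial transient, and the assertion of [5] on faulty agents is unaffected.

**Theorem VI.1 (Arbitrary self-loops).** *Let $G$ be $k$-connected, with any set of self-loops. For a generic consensus matrix on $G$:*

1. *if $u,u'$ are indistinguishable and $|K(u)\cup K(u')|<k$, then $u(t)=u'(t)$ for all $t\ge n$;*
2. *every set $K$ of exactly $k-1$ agents has a $(k-1)$-identifiable input with $K(u)=K$.*

*Proof.* We first show that Lemma V.1 remains true for $z\ne0$. Take a violating triple $(A,z,x)$, with $r$ and $s$ as before, and let $Z$ be the zero set of $x$. Let $M$ be the set of vertices $i$ such that $r_i=0$ and $x$ is not constant on $N_i$. Let $P$ be the union of $M$ and the support of $r$, and put $m=|P\setminus Z|$. Then
$$
x_l=zx_i\qquad\text{for all } i\notin P,\ l\in N_i. \tag{5}
$$
By (5), a vertex of $Z$ with a neighbor outside $Z$ belongs to $P$. Lemma II.1 therefore gives $s+|M|=|P|\ge m+k$.

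For $i\notin Z$, follow a simple path from $Z$ to $i$ backwards. By (5) and $z\neq0$, we meet $P\setminus Z$ before we meet $Z$. Hence $x_i=z^{-b}x_h$ for some $h\in P\setminus Z$ and some integer $0\le b<n$. Scale $x$ so that one entry on $P\setminus Z$ equals $1$. Then $x$ is a rational function of $z$ and the other $m-1$ entries on $P\setminus Z$.

For $i\in M$, choose two neighbors at which $x$ differs. The equations $\sum_l a_{il}=1$ and $\sum_l a_{il}x_l=zx_i$ can be solved for their two weights. Thus $A$ is the value of a rational map with
$$
(d-|M|)+(m-1)+1\le d-k+s
$$
arguments, and one fewer if $z=1$ is held constant. Again only finitely many maps occur, and Lemma II.2 proves the claim. Fix a matrix $A$ with this generic property.

For 1), let $x$ be a trajectory with input $u-u'$ that vanishes on some $N_j$. The map $F$ in the proof of Lemma V.2 now has no nonzero eigenvalue. It is therefore nilpotent, and $x(\tau)=F^\tau x(0)=0$. The same argument applies from any starting time, so the state always reaches $0$ within $n-1$ steps.

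Suppose that $x(t_1)=x(t_2)=0$ and that the state is nonzero at some time in between. Choose $z\ne0$ such that $v=\sum_{t_1<t<t_2}z^{-t}x(t)$ is nonzero. Then $v$ vanishes on $N_j$, while
$$
(zI-A)v=\sum_{t_1\le t<t_2}z^{-t}\big(u(t)-u'(t)\big)
$$
has fewer than $k$ nonzero entries. This is a contradiction. Hence $x(t)=0$ for all $t\ge n$, which proves 1).

For 2), fix $j$ and $K'$ with $|K'|\le k-1$ and $K\not\subseteq K'$. The constant inputs $c\in\mathbb R^K$ that are indistinguishable at $j$ from an input supported on $K'$ form a subspace. Suppose it contains $e_i$ with $i\in K\setminus K'$. Then a trajectory vanishing on $N_j$ satisfies (4) for all $t$. The argument for 1), applied to its increments, gives $x(n+1)=x(n)$. So $(I-A)x(n)\in e_i+\mathbb R^{K'}$, which contradicts the case $z=1$.

These finitely many subspaces are therefore proper. Choose $c$ outside all of them, with $c_i\ne0$ for every $i\in K$. If $u'$ is indistinguishable from $c$ and $|K(u')|\le k-1=|K|$, then $K\subseteq K(u')$, and hence $K(u')=K$. ∎

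## VII. Conclusion

For consensus networks with self-loops, the generic identification of both malicious and faulty agents follows from one count of the edges that enter the level sets of a mode. Without self-loops, the count excludes every invisible mode except those at $z=0$, which can occur. The argument requires each free weight to appear in only one row, as it does in the model of [5]. It does not apply as it stands to weights that are constrained to be symmetric or doubly stochastic.
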